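# A short proof for conditional predictive inference post model selection in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Gaussian linear regression with random design, sample size $n$, and finitely many least-squares models, each with an intercept and fewer than $n-1$ parameters. Leeb showed that the prediction interval from the model selected by a variant of generalized cross-validation is approximately valid and short, conditional on the training sample, outside an event of explicitly bounded probability. We give a short, self-contained proof. Its main step compares the ratio of estimated to true prediction variance, through Jensen's inequality, with the square of a single gamma variable. The resulting probability bound has twice the original exponent, the term $1/\sqrt n$ disappears from the coverage error, and the tolerance need not be restricted.

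*Key words:* conditional coverage, generalized cross-validation, model selection, random design.

## 1. Introduction

### 1.1. The problem and an overview of the results

Suppose that one sample of size $n$ serves both to pick a regression model from a collection $\mathcal M$ and to fit it, and that the fitted model then makes many predictions. The relevant coverage probability of a prediction interval is the one given that sample. It is hard to control when the number $\#\mathcal M$ of models far exceeds $n$ and the largest model size $|\mathcal M|$ is comparable to $n$.

Leeb (2008a, 2009) solved this problem for Gaussian data and least-squares models with an intercept and $|\mathcal M|<n-1$. For $0<\epsilon\le\log 2$, his interval has conditional coverage within $1/\sqrt n+\epsilon$ of the nominal level, and length within a factor $e^{\epsilon}$ of that of an oracle interval, outside an event of probability at most

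$$
11\exp\Big[\log\#\mathcal M-\frac{n-|\mathcal M|}{2}\,\frac{\epsilon^2}{\epsilon+2}\Big].
$$

Under the same assumptions, we prove this for every $\epsilon>0$, with coverage error at most $\epsilon$ and with the bound

$$
5\exp\Big[\log\#\mathcal M-(n-|\mathcal M|)\,\frac{\epsilon^2}{\epsilon+2}\Big]. \tag{1}
$$

His two theorems on a fixed model, which concern the estimated mean-squared error and the estimated error distribution, follow from the same inequality. Their exponents are doubled as well.

The idea is as follows. For a model with $d$ residual degrees of freedom, the ratio of estimated to true prediction variance is distributed as a conditional expectation of $G^2/(d(d+1))$, where $G$ is gamma distributed with shape $d$. Chernoff's bound for $G$ therefore applies to the ratio as a whole, and the number of fitted parameters enters only through $d$.

### 1.2. Relation to earlier work

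The closest work is Leeb (2009), the journal version of the talk Leeb (2008a); see also Leeb (2008b). Its starting point, Proposition 2.1, extends Theorem 1.3 of Breiman and Freedman (1983). It gives the marginal laws of the variance estimator, the squared prediction bias and the prediction variance, the last two involving a ratio of chi-square variables. Variants of Chernoff's method, developed in several appendices, lead from these laws to Theorems 3.1 and 4.1 of that paper. The present argument needs no tail bound for a ratio of chi-square variables, and no separate bounds for the estimated and the true variance. It also treats both theorems at once.

Several ingredients are borrowed.

- The law of the fitted slopes is classical (Kshirsagar, 1961). It is rederived here from one coordinate by symmetry.
- Bounding a beta variable by restoring an independent gamma factor and using Jensen's inequality is the device behind Proposition 2.1 of Dümbgen (1998); see also Dümbgen and Wellner (2014).
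- That $\chi^2_d\chi^2_{d+1}$, with independent factors, is a squared gamma variable goes back to Wilks (1932).
- The passage from one model to many by Bonferroni's inequality is Leeb's. So is the use of a total variation bound for two Gaussian laws (Lemma D.1 of Leeb, 2009).

Our contribution is the comparison in Proposition 2.1(ii) below, which we have not found elsewhere, and the reduction of all the results to Theorem 2.2. Everything beyond textbook facts is proved in full.

Later work treats other procedures, namely block shrinkage estimators (Leeb and Senitschnig, 2018) and intervals for stable algorithms based on cross-validation residuals (Steinberger and Leeb, 2018).

### 1.3. Outline

Section 2 contains the setting and the basic inequality. Section 3 deals with model selection and Section 4 with predictive inference. Section 5 concludes, and the proofs are in two appendices.

## 2. The setting and a useful comparison

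Let

$$
y=\sum_{j\ge1}x_j\theta_j+u, \tag{2}
$$

where $x_1=1$, the variables $u,x_2,x_3,\dots$ are jointly nondegenerate Gaussian, $u$ is centered and uncorrelated with the $x_j$, and the series converges in $L_2$. The training sample $(X,Y)$ consists of $n$ independent copies of $(x,y)$. A further independent copy is denoted by $(x^{(f)},y^{(f)})$.

A model $m$ is a set of $|m|$ regressors. As in condition (3) of Leeb (2009), every model in the finite collection $\mathcal M$ contains the intercept and satisfies $|m|<n-1$. (The talk leaves the intercept condition implicit.) These assumptions are in force throughout. No bound below depends on the parameters of (2), so each holds uniformly over them.

Fitting $m$ by least squares gives a residual sum of squares $\mathrm{RSS}(m)$ and a predictor $\hat y^{(f)}(m)$. Given $(X,Y)$, the error $\hat y^{(f)}(m)-y^{(f)}$ has a Gaussian law

$$
\mathbb L(m)=N(\nu(m),\delta^2(m)),
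$$

with second moment $\rho^2(m)=\nu^2(m)+\delta^2(m)$. Leeb estimates both $\rho^2(m)$ and $\delta^2(m)$ by

$$
\hat\rho^2(m)=\hat\delta^2(m)=\frac{n\,\mathrm{RSS}(m)}{(n-|m|)(n-|m|+1)}.
$$

**Proposition 2.1.** *Fix $m\in\mathcal M$, and let $G$ be gamma distributed with shape $n-|m|$ and scale one. Then:*

*(i) $\sqrt n\,\nu(m)/\delta(m)\sim N(0,1)$.*

*(ii) For every convex function $f:[0,\infty)\to[0,\infty)$,*

$$
E f\big(n\,\mathrm{RSS}(m)/\delta^2(m)\big)\le E f(G^2).
$$

We measure the errors in scale and in location together by

$$
\Delta(m)=\max\Big\{\Big|\log\frac{\hat\delta(m)}{\delta(m)}\Big|,\ \frac{|\nu(m)|}{\delta(m)}\Big\}.
$$

**Theorem 2.2.** *For each $m\in\mathcal M$ and each $\epsilon>0$,*

$$
P(\Delta(m)>\epsilon)\le5\exp\Big[-(n-|m|)\frac{\epsilon^2}{\epsilon+2}\Big].
$$

*Consequently, with $\Delta_{\mathcal M}=\max_{m\in\mathcal M}\Delta(m)$, the probability of $\{\Delta_{\mathcal M}>\epsilon\}$ is at most (1).*

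Each of the remaining results follows by bounding the error in question, deterministically, by a multiple of $\Delta(m)$ or $\Delta_{\mathcal M}$.

## 3. First goal: evaluating and selecting models

**Theorem 3.1.** *For each $m\in\mathcal M$ and each $\epsilon>0$,*

$$
P\Big(\Big|\log\frac{\hat\rho^2(m)}{\rho^2(m)}\Big|>\epsilon\Big)\le5\exp\Big[-\frac{n-|m|}{4}\,\frac{\epsilon^2}{\epsilon+8}\Big].
$$

Let $\hat m$ and $m_*$ minimize $\hat\rho^2(m)$ and $\rho^2(m)$ over $\mathcal M$, respectively. Ties are always broken by a fixed ordering of $\mathcal M$.

**Corollary 3.2.** *For each $\epsilon>0$,*

$$
\begin{aligned}
P\Big(\log\frac{\rho^2(\hat m)}{\rho^2(m_*)}>\epsilon\Big)&\le5\exp\Big[\log\#\mathcal M-\frac{n-|\mathcal M|}{8}\,\frac{\epsilon^2}{\epsilon+16}\Big],\\
P\Big(\Big|\log\frac{\hat\rho^2(\hat m)}{\rho^2(\hat m)}\Big|>\epsilon\Big)&\le5\exp\Big[\log\#\mathcal M-\frac{n-|\mathcal M|}{4}\,\frac{\epsilon^2}{\epsilon+8}\Big].
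\end{aligned}
$$

Leeb's versions of these three bounds have the leading constant 6, and the degrees of freedom are divided by 8, 16 and 8 instead of 4, 8 and 4.

## 4. Second goal: predictive inference after selection

Estimate $\mathbb L(m)$ by $\hat{\mathbb L}(m)=N(0,\hat\delta^2(m))$. As usual, $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$.

**Theorem 4.1.** *For each $m\in\mathcal M$ and each $\epsilon>0$,*

$$
P\big(\|\hat{\mathbb L}(m)-\mathbb L(m)\|_{TV}>\epsilon\big)\le5\exp\Big[-(n-|m|)\frac{\epsilon^2}{\epsilon+2}\Big].
$$

Leeb's version has the threshold $1/\sqrt n+\epsilon$, the leading constant 7 and half the exponent, and it requires $\epsilon\le\log2$.

For $0<\alpha<1$, let $q_{\alpha/2}$ be the upper $\alpha/2$-quantile of $N(0,1)$. The prediction interval from model $m$ is

$$
\mathcal I(m):\quad \hat y^{(f)}(m)\pm q_{\alpha/2}\,\hat\delta(m).
$$

An oracle could use $\hat y^{(f)}(m)-\nu(m)\pm q_{\alpha/2}\delta(m)$, which has conditional coverage exactly $1-\alpha$. The shortest of these intervals belongs to a minimizer $m_\circ$ of $\delta(m)$ over $\mathcal M$. The main result compares $\mathcal I(\hat m)$ with this benchmark.

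**Theorem 4.2.** *Let $\epsilon>0$. Outside an event of probability at most (1), we have*

$$
\Big|(1-\alpha)-P\big(y^{(f)}\in\mathcal I(\hat m)\,\big|\,X,Y\big)\Big|\le\epsilon\quad\text{for all }\alpha\in(0,1),
$$

*and*

$$
\Big|\log\frac{\hat\delta(\hat m)}{\delta(m_\circ)}\Big|\le\epsilon .
$$

## 5. Conclusion

The guarantees for selection, coverage and length all come from one concentration inequality, and that inequality comes from one gamma variable. Gaussianity and least-squares fitting are essential to the argument, and we make no claim beyond them.

The factor $d=n-|m|$ in the exponent of Theorem 2.2 cannot be improved. Appendix A shows that, after standardization, $\delta^2(m)\ge1$ and $\mathrm{RSS}(m)\sim\chi^2_d$. Hence

$$
P(\Delta(m)>\epsilon)\ge P\big(\chi^2_d<d(d+1)e^{-2\epsilon}/n\big)\ge c\,e^{-d\epsilon}
$$

for some $c=c(n,d)>0$ and all $\epsilon>0$. Letting $\epsilon\to\infty$ rules out every bound of the form $C\exp[-\kappa d\epsilon^2/(\epsilon+2)]$ with $\kappa>1$.

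## Appendix A. Proofs for Section 2

Fix $m$ and drop it from the notation. Put $d=n-|m|$ and $p=|m|-1$, so that $d+1+p=n$.

**Proof of Proposition 2.1.** Let $z$ be the vector of the $p$ nonconstant regressors in the model. Then $(z,y)$ is Gaussian, and $\sigma^2=\mathrm{Var}[y\mid z]\ge\mathrm{Var}[u]>0$. Standardize $z$ by an invertible affine map, and replace $y$ by $(y-E[y\mid z])/\sigma$. Because the model has an intercept, this merely divides all residuals and prediction errors by $\sigma$. So $\nu/\delta$ and $\mathrm{RSS}/\delta^2$ are unchanged.

We may thus assume that the regressor columns $Z_1,\dots,Z_p$ and the response $Y$ have independent $N(0,1)$ entries. The design has full column rank almost surely. Write $b\in\mathbb R^p$ for the fitted slopes, and $\bar z,\bar y$ for the sample means. The prediction error is $\bar y-b'\bar z+b'z^{(f)}-y^{(f)}$, so

$$
\nu=\bar y-b'\bar z,\qquad \delta^2=1+\|b\|^2 .
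$$

*The bias.* The vector $(\bar z,\bar y)\sim N(0,I/n)$ is independent of the centered data, which determine $b$. Given $b$, therefore, $\nu\sim N(0,\delta^2/n)$. This proves (i).

*The joint law of $\mathrm{RSS}$ and $b$.* Let $U\sim\chi^2_d$, $V\sim\chi^2_{d+1}$ and $\xi\sim N(0,I_p)$ be independent. We claim that

$$
(\mathrm{RSS},\,b)\sim(U,\ \xi/\sqrt V). \tag{3}
$$

Given the design, $b$ is a function of the projection of $Y$ onto its column space, while $\mathrm{RSS}$ is the squared length of the projection onto the $d$-dimensional orthogonal complement. So $\mathrm{RSS}$ is $\chi^2_d$ and independent of $b$. This settles (3) if $p=0$.

If $p\ge1$, let $r$ be the residual from regressing $Z_1$ on the other $p$ columns of the design, including the constant one. Then $\|r\|^2\sim\chi^2_{n-p}=\chi^2_{d+1}$, and $b_1=r'Y/\|r\|^2$. Given the design, $b_1$ is $N(0,1/\|r\|^2)$, and hence $b_1\sim\xi_1/\sqrt V$.

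Rotating the regressors rotates $b$ and preserves the law of the data. So $b$ is spherically symmetric, as is $\xi/\sqrt V$. Thus

$$
t'b\sim\|t\|\,b_1\sim t'\xi/\sqrt V\qquad\text{for every }t\in\mathbb R^p,
$$

and (3) follows from the Cramér–Wold theorem.

*The comparison.* Set $S=V+\|\xi\|^2$ and $B=V/S$. We can view $S$ as the squared length of a standard Gaussian vector in $\mathbb R^n$, and $B$ as a function of its direction. Hence $U$, $B$ and $S$ are independent, and $ES=n$. By (3),

$$
\frac{n\,\mathrm{RSS}}{\delta^2}\ \sim\ nUB\ =\ E[\,UBS\mid U,B\,]\ =\ E[\,UV\mid U,B\,]. \tag{4}
$$

Legendre's duplication formula, $\Gamma(a)\Gamma(a+\frac12)=2^{1-2a}\sqrt\pi\,\Gamma(2a)$, gives for $s>-d/2$

$$
E(UV)^s=4^s\,\frac{\Gamma(\frac d2+s)\,\Gamma(\frac{d+1}2+s)}{\Gamma(\frac d2)\,\Gamma(\frac{d+1}2)}=\frac{\Gamma(d+2s)}{\Gamma(d)}=EG^{2s}.
$$

So $\log(UV)$ and $\log G^2$ have the same moment generating function near zero, and $UV\sim G^2$. Jensen's inequality, applied to the conditional expectation in (4), proves (ii). ∎

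**Proof of Theorem 2.2.** Put

$$
W=\sqrt{n\,\mathrm{RSS}}/\delta=\sqrt{d(d+1)}\;\hat\delta/\delta,
$$

and note that $d\le\sqrt{d(d+1)}\le d+\frac12$.

For $\lambda>0$, the function $e^{-\lambda\sqrt x}$ is convex in $x\ge 0$, being a decreasing convex function of a concave one. The function $\cosh(\lambda\sqrt x)$ is convex too, being a power series in $x$ with nonnegative coefficients. Proposition 2.1(ii) therefore gives

$$
\begin{aligned}
Ee^{-\lambda W}&\le Ee^{-\lambda G}=(1+\lambda)^{-d} &&(\lambda>0),\\
Ee^{\lambda W}&\le2E\cosh(\lambda G)\le2Ee^{\lambda G}=2(1-\lambda)^{-d} &&(0<\lambda<1).
\end{aligned}
$$

Apply Markov's inequality with $\lambda=e^\epsilon-1$ in the first line and $\lambda=1-e^{-\epsilon}$ in the second:

$$
\begin{aligned}
P(\hat\delta/\delta<e^{-\epsilon})&\le P\big(W<(d+\tfrac12)e^{-\epsilon}\big)\le\sqrt e\,\exp[-d(e^{-\epsilon}-1+\epsilon)],\\
P(\hat\delta/\delta>e^{\epsilon})&\le P(W>de^{\epsilon})\le2\exp[-d(e^{\epsilon}-1-\epsilon)].
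\end{aligned}
$$

With $\phi$ the standard normal density, Proposition 2.1(i) gives

$$
P(|\nu|/\delta>\epsilon)=2\int_0^\infty\phi(\epsilon\sqrt n+t)\,dt\le e^{-n\epsilon^2/2}\le e^{-d\epsilon^2/2}.
$$

Now $e^\epsilon-1-\epsilon\ge\epsilon^2/2\ge\epsilon^2/(\epsilon+2)$. Also $e^{-\epsilon}-1+\epsilon\ge\epsilon^2/(\epsilon+2)$. Indeed, this is equivalent to $(2+\epsilon)e^{-\epsilon}+\epsilon-2\ge0$, whose left side vanishes at zero and has derivative $1-(1+\epsilon)e^{-\epsilon}\ge0$.

Adding the three probabilities proves the first claim, because $\sqrt e+2+1<5$. Summing over $m\in\mathcal M$ proves the second. ∎

## Appendix B. Proofs for Sections 3 and 4

**Proof of Theorem 3.1 and Corollary 3.2.** Since $\hat\rho=\hat\delta$ and $\rho^2=\delta^2(1+\nu^2/\delta^2)$,

$$
\Big|\log\frac{\hat\rho^2(m)}{\rho^2(m)}\Big|\le2\Delta(m)+\log\big(1+\Delta^2(m)\big)\le4\Delta(m).
$$

Use this at $\hat m$ and at $m_*$, together with $\hat\rho^2(\hat m)\le\hat\rho^2(m_*)$, to get $\log(\rho^2(\hat m)/\rho^2(m_*))\le8\Delta_{\mathcal M}$. The three bounds now follow from Theorem 2.2, with $\epsilon/4$, $\epsilon/8$ and $\epsilon/4$ in place of $\epsilon$. ∎

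**Proof of Theorem 4.1.** The total variation distance between two densities is attained on the set where the first exceeds the second.

For $N(0,\delta^2)$ and $N(\nu,\delta^2)$ with $\nu\ne0$, this set is a half-line. Their distance is therefore at most $\phi(0)|\nu|/\delta$.

For $N(0,\hat\delta^2)$ and $N(0,\delta^2)$ with $\hat\delta\neq\delta$, the set is an interval with endpoints $\pm c$, or the complement of one. Since $t\phi(t)\le\phi(1)$, their distance is

$$
2\,\Big|\int_{c/\delta}^{c/\hat\delta}t\phi(t)\,\frac{dt}{t}\Big|\le2\phi(1)\,\Big|\log\frac{\hat\delta}{\delta}\Big|.
$$

Both $\phi(0)$ and $2\phi(1)$ are less than $1/2$. By the triangle inequality,

$$
\|\hat{\mathbb L}(m)-\mathbb L(m)\|_{TV}\le\Delta(m), \tag{5}
$$

and Theorem 2.2 applies. ∎

**Proof of Theorem 4.2.** By Theorem 2.2, it suffices to prove both inequalities on the event $\{\Delta_{\mathcal M}\le\epsilon\}$.

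The model $\hat m$ is a function of the training sample, so its prediction error has conditional law $\mathbb L(\hat m)$. The interval $\mathcal I(\hat m)$ covers $y^{(f)}$ exactly when this error lies in $[-q_{\alpha/2}\hat\delta(\hat m),\,q_{\alpha/2}\hat\delta(\hat m)]$. That set has probability $1-\alpha$ under $\hat{\mathbb L}(\hat m)$, so (5) gives the first inequality.

Finally, $e^{-\epsilon}\delta(m)\le\hat\delta(m)\le e^{\epsilon}\delta(m)$ for every $m\in\mathcal M$. Taking minima over $m$ gives $e^{-\epsilon}\delta(m_\circ)\le\hat\delta(\hat m)\le e^{\epsilon}\delta(m_\circ)$, which is the second inequality. ∎
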